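# Trajectory Inference from Noisy Snapshots: Minimax Rates and Path-Space Guarantees without Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a stochastic process from independent noisy samples of its time marginals, with $m$ snapshots and $n$ samples in total. A standard estimator maximizes the likelihood under a path-entropy penalty. Its best known squared Hellinger rate for the observed densities is $n^{-1/2}$ up to logarithms, and this rate was conjectured to be optimal. We disprove the conjecture. Over processes of bounded entropy, the minimax rate is exactly $n^{-2/3}+m^{-2}$ in every dimension, and the same estimator attains it. We then turn to the law of the paths, which the data need not identify. The estimator converges to the compatible law of least entropy. Under a source condition, equivalent to the existence of a Lagrange multiplier, its Kullback–Leibler error is $O(n^{-2/5}+m^{-2})$, and the exponent $2/5$ is optimal. For general smooth gradient diffusions under Gaussian noise, we determine the optimal logarithmic rate. The main results hold for a broad class of smooth observation channels, including partial and count-valued measurements.

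## 1 Introduction

Trajectory inference reconstructs the dynamics of a population whose members can each be measured only once. Its main application is single-cell sequencing, where measuring a cell destroys it (Schiebinger et al., 2019; Lavenant et al., 2024).

We consider the version with measurement noise. A latent process has an unknown law $R^*$ on paths. At each of $m$ times, $N$ new individuals are observed through a known channel $k(y\mid x)$, giving $n=mN$ observations. These carry information about the solutions $R$ of the linear equation

$$\int k(y\mid x)\,R_t(dx)=p^*_t(y),\qquad t\in[0,1],\tag{1}$$

where $R_t$ is the marginal of $R$ at time $t$ and $p_t^*$ is the density of an observation.

Chizat et al. (2022) proposed to maximize the likelihood of this model with a penalty on the entropy of $R$ relative to Brownian motion. They gave a convergent algorithm and left the statistical analysis open. Yao, Nitanda, Chen and Yang (2025) obtained rates for Gaussian noise, but two questions remained.

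The first concerns optimality. Their bound on the integrated squared Hellinger error of the fitted densities is at best $n^{-1/2}$, up to logarithms, and it reaches this value when $m\asymp N$. Their Remark 5 conjectures that this rate cannot be improved.

The second concerns the trajectories. The error of the fitted densities is only a pseudometric on path laws, and (1) generally has many solutions. A small error therefore does not imply that the estimated trajectories converge.

We answer both questions without changing the estimator. Table 1 summarizes the results.

| | Main assumption | Loss | Rate | Optimality |
|---|---|---|---|---|
| Yao, Nitanda et al. (2025) | bounded entropy, Gaussian noise | observed densities | $(m^{-1}+N^{-2/3}m^{-1/3})\log^{d+1}m$ | conjectured at $m\asymp N$ |
| **Theorem 1** | bounded entropy | observed densities | $n^{-2/3}+m^{-2}$ | all $m,N$ |
| **Corollary 1** | source condition | path law | $n^{-2/5}+m^{-2}$ | $m\gtrsim n^{1/5}$ |
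| **Corollary 2(a)** | $C^\beta$ potential, Gaussian noise | path law | $(\log m)^{-(\beta-1)}$ | $\log m\asymp\log n$ |

*Table 1. Losses are integrated squared Hellinger distance for densities and Kullback–Leibler divergence for path laws. Corollary 2 and the path-law lower bounds are on the torus.*

The analysis uses the entropy in three ways. Finite entropy gives the observed densities a square-integrable time derivative, which determines the first rate. At a Lagrange multiplier for (1), the excess Lagrangian equals the divergence from the least entropy solution, which converts data fit into a bound on paths. Finally, this divergence controls the time derivative of the *estimation error*. The relevant function class thus shrinks as the estimator converges, and this yields the exponent $2/5$.

Section 2 describes the model and Section 3 the estimator. Section 4 characterizes the least entropy solution. Section 5 states the upper and lower bounds, and Section 6 compares them with the closest results. All proofs are in the appendices.

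### 1.1 Related Works

Lavenant et al. (2024) show that a gradient diffusion has the least entropy among all laws with its marginals, and they prove consistency of an entropy-penalized estimator from noiseless samples. Gu et al. (2025) extend consistency to partial observations under an observability condition. Yao, Kim and Schiebinger (2025) quantify the time discretization error when the marginals are known exactly. Other recent work studies drift identification (Nguyen and Malysheva, 2026) and minimax estimation of velocity fields (arXiv:2612.36014). We know of no earlier minimax rate for the noisy model considered here, and no earlier rate for its path law.

Source conditions for entropy regularization are classical in inverse problems (Engl and Landl, 1993; Burger and Osher, 2004). For least norm instrumental variable regression, Bennett et al. (2023) show that a source condition is equivalent to the existence of a Lagrange multiplier. They use the Lagrangian gap to bound the error in a strong metric without identification. Lemma 2 and its use in Theorem 3 are the entropic form of that argument.

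That finite entropy gives the marginal flow finite kinetic energy is also known (see Föllmer, 1988). We prove the relative version that we need with the decomposition of Lyons and Zheng (1988). Our basic likelihood inequality uses the midpoint argument for convex models (van de Geer, 2000).

## 2 Problem Setup

The state space $\mathcal X$ is the torus $(\mathbb R/2\pi\mathbb Z)^d$ or a compact convex body in $\mathbb R^d$ with smooth boundary. Let $\varpi$ be its uniform distribution. Let $W$ be the law on $C([0,1],\mathcal X)$ of Brownian motion started from $\varpi$ and reflected at the boundary, if there is one. We take unit diffusivity; another fixed value changes only constants. Write

$$\operatorname{Ent}(R)=\mathrm{KL}(R\|W),\qquad p^R_t(y)=\int k(y\mid x)R_t(dx),\qquad p^*=p^{R^*},$$

where each $k(\cdot\mid x)$ is a probability density with respect to a $\sigma$-finite measure $\nu$.

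Partition $[0,1]$ into intervals $I_1,\dots,I_m$ of length at most $c_0/m$, and fix a time $t_i$ in the closure of each $I_i$. We observe independent variables $Y_{il}\sim p^*_{t_i}$ for $i\le m$ and $l\le N$. The case $N=1$ is allowed.

Let $U=\mathcal X$ on the torus, and otherwise let $U$ be a fixed open cube containing $\mathcal X$.

**Assumption 1 (Smooth channel).** For every $y$, the function $k(y\mid\cdot)$ is positive on $\mathcal X$ and belongs to $C^{2d+3}(U)$, with norm $L(y)$. Writing $k_-(y)$ and $k_+(y)$ for its minimum and maximum on $\mathcal X$, we have $\int L^2/k_-\,d\nu<\infty$.

For $Y=X+\sigma\xi$ with standard Gaussian $\xi$, both $L(y)$ and $k_-(y)$ are within a factor $Ce^{C|y|}$ of the noise density, so the assumption holds. The same reasoning covers $Y=h(X)+\sigma\xi$ for any smooth $h$, injective or not, and Poisson counts with smooth log-intensities. The assumption also holds for wrapped Gaussian noise on the torus.

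**Assumption 2 (Finite entropy).** $\operatorname{Ent}(R^*)<\infty$.

Both assumptions are in force throughout. The process need not be Markov or have a gradient drift. Constants $c,C$ depend only on $\mathcal X$, the channel, $c_0$ and the parameters of the class under discussion. A subscript indicates further dependence.

With $d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, the loss for the observed densities is

$$\mathcal E(p)=\int_0^1 d_H^2(p_t,p^*_t)\,dt .$$

This loss does not separate the elements of the solution set $\mathcal S=\{R:p^R_t=p^*_t\ \nu\text{-a.e. for all }t\}$. For example, adding a constant drift to Brownian motion on the torus leaves every marginal uniform. As a target on path space, we take

$$R_0=\operatorname*{argmin}_{R\in\mathcal S}\operatorname{Ent}(R).$$

Below, $R_0$ always denotes this path law. If $R^*$ is a diffusion whose drift is the gradient of a $C^2$ potential, and the channel is injective on distributions, then $R_0=R^*$ (Lavenant et al., 2024).

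## 3 Entropy-Penalized Maximum Likelihood

For $\lambda\in(0,1]$, define

$$\hat R=\operatorname*{argmin}_{R}\Big\{-\sum_{i=1}^m\frac{|I_i|}{N}\sum_{l=1}^N\log p^R_{t_i}(Y_{il})+\lambda\operatorname{Ent}(R)\Big\},\tag{2}$$

where $R$ ranges over all laws on paths.

**Lemma 1.** Both $R_0$ and $\hat R$ exist and are unique.

For Gaussian noise, (2) is the estimator of Chizat et al. (2022), called the E-NPMLE by Yao, Nitanda et al. (2025). Both papers reduce it to an optimization over $m$ marginals and give algorithms for that problem.

## 4 Identification of the Least Entropy Solution

### 4.1 Source Condition

Let $\mathcal G$ be the space of functions $g(t,y)$ with $\|g\|^2=\int_0^1\!\int g^2k_+\,d\nu\,dt<\infty$. For $g\in\mathcal G$, define

$$G_g(\omega)=\int_0^1\!\!\int g(t,y)\,k(y\mid\omega_t)\,\nu(dy)\,dt,\qquad \frac{dR^g}{dW}=\frac{e^{G_g}}{\mathbb E_We^{G_g}} .$$

By Cauchy–Schwarz, $|G_g|\le\|g\|$. Also $\mathbb E_RG_g=\iint g\,p^R$, so $g\mapsto G_g$ is the adjoint of the operator in (1).

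**Assumption 3 (Source condition).** There is $g_0\in\mathcal G$ with $R^{g_0}\in\mathcal S$.

For an example, take wrapped Gaussian noise and the diffusion

$$dX_t=\nabla\Psi(t,X_t)\,dt+dB_t,\qquad X_0\sim\rho_0\varpi.\tag{3}$$

Suppose that $\Psi$ is a trigonometric polynomial in $x$ with $C^1$ coefficients, that $\Psi(1,\cdot)=0$, and that $\rho_0\propto e^{\Psi(0,\cdot)}$. By the Girsanov and Itô formulas, $\log dR^*/dW$ equals $-\int(\partial_t\Psi+\frac12\Delta\Psi+\frac12|\nabla\Psi|^2)\,dt$ up to a constant. The integrand is a trigonometric polynomial and can be deconvolved, so Assumption 3 holds. Corollary 2 treats potentials without these restrictions.

### 4.2 Saddle Points

The Lagrangian of the problem defining $R_0$ is

$$\mathcal L(R,g)=\operatorname{Ent}(R)+\int_0^1\!\!\int g\,(p^*-p^R)\,d\nu\,dt .$$

**Lemma 2.** A pair $(R,g)$ is a saddle point of $\mathcal L$ if and only if $R=R^g\in\mathcal S$. Hence a saddle point exists exactly when Assumption 3 holds. In that case $R^{g_0}=R_0$, and every path law $R$ satisfies

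$$\mathcal L(R,g_0)-\mathcal L(R_0,g_0)=\mathrm{KL}(R\|R_0).$$

Thus the divergence from $R_0$ is determined by the excess entropy and by the violation of (1) in the single direction $g_0$. The estimator does not need to know this direction.

## 5 Finite Sample Guarantees

For $\delta\in(0,1)$, put

$$e_n=\frac{\lambda^{-1/2}+\log(1/\delta)}{n\lambda}.$$

The first two theorems do not use the source condition.

**Theorem 1 (Observed densities).** With probability at least $1-\delta$,

$$\mathcal E(p^{\hat R})\le C(\lambda+m^{-2})\,\{\operatorname{Ent}(R^*)+e_n\}.$$

In particular, $\lambda=n^{-2/3}$ gives $\mathbb E\,\mathcal E(p^{\hat R})\le C\{1+\operatorname{Ent}(R^*)\}(n^{-2/3}+m^{-2})$.

**Theorem 2 (Consistency on path space).** If $m\to\infty$, $\lambda\to0$ and $n\lambda^{3/2}\to\infty$, then $\hat R\to R_0$ in total variation, in probability.

To obtain a rate on path space, it is enough that the source condition hold approximately. We measure the approximation error in the norm $\|F\|_{\psi_2}=\inf\{\epsilon>0:\mathbb E_We^{F^2/\epsilon^2}\le2\}$.

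**Theorem 3 (Rates on path space).** Let $Q\in\mathcal S$ satisfy $\|dQ/dW\|_{L^2(W)}\le M$. Suppose that

$$\log\frac{dQ}{dW}=G_g+F+\text{constant},\qquad g\in\mathcal G,\quad\|F\|_{\psi_2}\le\epsilon .$$

Then, with probability at least $1-\delta$,

$$\mathrm{KL}(\hat R\|Q)\le C_M\{\epsilon^2+\|g\|^2(\lambda+m^{-2})+e_n\}.$$

**Corollary 1.** Suppose Assumption 3 holds with $\|g_0\|\le\Lambda$. Then $\lambda=n^{-2/5}$ gives

$$\mathbb E\,\mathrm{KL}(\hat R\|R_0)\le C(n^{-2/5}+m^{-2}).$$

For an integer $\beta\ge2$, let $\mathcal D_\beta(\Lambda)$ be the set of laws (3) on the torus with $\|\Psi\|_{C^\beta([0,1]\times\mathcal X)}\le\Lambda$ and $\|\log\rho_0\|_{C^\beta}\le\Lambda$.

**Corollary 2.** Suppose the noise is wrapped Gaussian with variance $\sigma^2$, $R^*\in\mathcal D_\beta(\Lambda)$ and $m\ge2$.

(a) The choice $\lambda=n^{-2/5}$ gives $\mathbb E\,\mathrm{KL}(\hat R\|R^*)\le C(\log m)^{-(\beta-1)}$.

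(b) If $\Psi(t,\cdot)$ and $\log\rho_0$ are trigonometric polynomials of degree at most $K_0$, then $\lambda=n^{-1/2}$ gives $\mathbb E\,\mathrm{KL}(\hat R\|R^*)\le C_{K_0}(n^{-1/4}+m^{-1})$.

We now give lower bounds. Call the channel *informative* if the laws $k(\cdot\mid x)\nu$, $x\in\mathcal X$, are not all equal.

**Theorem 4 (Lower bounds).** Fix an informative channel and $E,\Lambda>0$. For every design with $n\ge2$, the following hold, with infima over all estimators.

(a) $\displaystyle\inf_{\tilde p}\sup_{\operatorname{Ent}(R^*)\le E}\mathbb E\,\mathcal E(\tilde p)\ge c\,(n^{-2/3}+m^{-2})$.

(b) On the torus, $\displaystyle\inf_{\tilde R}\sup_{R^*=R^g,\ \|g\|\le\Lambda}\mathbb E\,d_H^2(\tilde R,R^*)\ge c\,n^{-2/5}$.

(c) For wrapped Gaussian noise, $\displaystyle\inf_{\tilde R}\sup_{R^*\in\mathcal D_\beta(\Lambda)}\mathbb E\,d_H^2(\tilde R,R^*)\ge c\,(\log n)^{-(\beta-1)}$.

Theorems 1 and 4(a) determine the minimax rate for the observed densities for all $m$ and $N$. Since $d_H^2\le\mathrm{KL}$, parts (b) and (c) match Corollaries 1 and 2(a) in the ranges of Table 1. The same $\lambda$ is optimal for the source class and for every $\beta$.

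## 6 Discussions

### 6.1 Comparison to Yao, Nitanda, Chen and Yang (2025)

Their Theorem 3 bounds the same loss, for the same estimator, under the same upper bound on the entropy. Ignoring their logarithmic factors, their rate is $n^{-1/2}$ when $m=N$ and $n^{-1/3}$ when $N=1$. Theorem 1 gives $n^{-2/3}$ in both cases, which disproves their conjecture.

The conjecture rests on the fact that $t\mapsto p_t^*$ is $1/2$-Hölder. Finite entropy actually gives $H^1$ regularity in time. This implies no better Hölder exponent, but the $H^1$ ball has metric entropy of order $1/\zeta$ at scale $\zeta$, whereas the $1/2$-Hölder ball has order $1/\zeta^2$.

The conclusion for experimental design also changes. Their bound suggests $m\asymp\sqrt n$. In fact, a design is rate-optimal for the observed densities if and only if $m\gtrsim n^{1/3}$.

### 6.2 Comparison to Lavenant et al. (2024) and Chizat et al. (2022)

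Lavenant et al. prove weak convergence for gradient diffusions observed without noise. They take an iterated limit, in which the number of snapshots grows before the regularization vanishes. Their estimator smooths the data, while (2) smooths the model, so their theorem does not cover (2), as Chizat et al. point out.

Theorems 2 and 3 provide a path-space analysis of (2) in the noisy model for which it is the penalized likelihood. Convergence holds in total variation, along a joint limit, for every process of finite entropy. The noise level is fixed in our results, and we make no claim about its vanishing limit.

## 7 Conclusion

We determined the minimax rate for learning a density flow from noisy snapshots and showed that entropy-penalized maximum likelihood attains it. The estimator also recovers the least entropy path law, at the optimal rate in $n$ under a source condition. Our constants depend on the dimension and the noise level, and we have not optimized this dependence. We have not shown that the term $m^{-2}$ in Corollary 1 or the rate in Corollary 2(b) is sharp.

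## References

- Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Minimax instrumental variable regression and $L_2$ convergence guarantees without identification or closedness. *COLT*.
- Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik* 73.
- Burger, M. and Osher, S. (2004). Convergence rates of convex variational regularization. *Inverse Problems* 20.
- Chizat, L., Zhang, S., Heitz, M. and Schiebinger, G. (2022). Trajectory inference via mean-field Langevin in path space. *NeurIPS*.
- Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.
- Engl, H. W. and Landl, G. (1993). Convergence rates for maximum entropy regularization. *SIAM J. Numer. Anal.* 30.
- Föllmer, H. (1988). Random fields and diffusion processes. *École d'Été de Probabilités de Saint-Flour XV–XVII*.
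- Gu, A., Chien, E. and Greenewald, K. (2025). Partially observed trajectory inference using optimal transport and a dynamics prior. *ICLR*.
- Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* 33.
- Lavenant, H., Zhang, S., Kim, Y.-H. and Schiebinger, G. (2024). Toward a mathematical theory of trajectory inference. *Ann. Appl. Probab.* 34.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.
- *Minimax estimation of velocity fields from snapshots and trajectories* (2026). arXiv:2612.36014.
- Nguyen, N. D. and Malysheva, V. (2026). Beyond gradient flow: Identifiability and recovery from distribution snapshots. arXiv:2609.35060.
- Schiebinger, G. et al. (2019). Optimal-transport analysis of single-cell gene expression identifies developmental trajectories in reprogramming. *Cell* 176.
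- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge University Press.
- Yao, R., Kim, Y.-H. and Schiebinger, G. (2025). Convergence rate of the solution of multi-marginal Schrödinger bridge problem with marginal constraints from SDEs. arXiv:2507.09151.
- Yao, R., Nitanda, A., Chen, X. and Yang, Y. (2025). Learning density evolution from snapshot data. arXiv:2502.17738.

## A Proofs for Sections 3 and 4

**Proof of Lemma 1.** The entropy is strictly convex where finite and has weakly compact sublevel sets. For each $(t,y)$, the map $R\mapsto p_t^R(y)$ is linear, weakly continuous and takes values in $[k_-(y),k_+(y)]$. Hence $\mathcal S$ is convex and weakly closed, and the likelihood term in (2) is convex, continuous and bounded. Both problems have a feasible point of finite entropy, so both have a unique minimizer. ∎

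**Proof of Lemma 2.** Since $G_g$ is bounded,

$$\mathcal L(R,g)=\mathrm{KL}(R\|R^g)-\log\mathbb E_We^{G_g}+\iint g\,p^* .$$

Thus $R^g$ is the unique minimizer of $\mathcal L(\cdot,g)$. The affine function $\mathcal L(R^g,\cdot)$ has a maximizer if and only if $p^{R^g}=p^*$ almost everywhere, in which case it is constant. By continuity in $t$, this condition says that $R^g\in\mathcal S$. On $\mathcal S$ the Lagrangian equals the entropy, so $R^{g_0}=R_0$. The last claim follows from the display. ∎

## B Regularity and the Basic Inequality

The cited results (F1)–(F4) are stated in Appendix E.

### B.1 Regularity in time

We first expand the channel. In the Euclidean case, multiply $k(y\mid\cdot)$ by a fixed smooth cutoff that equals one on $\mathcal X$ and is compactly supported in $U$. In either case, take the real Fourier series on $U$, and let $\xi_j\in\mathbb Z^d$ be the frequency of its $j$th term. The coefficient of this term is at most $CL(y)(1+|\xi_j|)^{-2d-3}$.

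Divide the $j$th basis function by $C(1+|\xi_j|)$, and choose weights $w_j\propto(1+|\xi_j|)^{-d-1}$ that sum to one. On $\mathcal X$ we obtain

$$k(y\mid x)=\sum_ja_j(x)b_j(y),\qquad\|a_j\|_\infty,\|\nabla a_j\|_\infty\le1,\qquad\sum_j\frac{|b_j(y)|}{w_j}\le CL(y).\tag{4}$$

For two path laws $R,Q$, define

$$u_j(t)=\int a_j\,d(R_t-Q_t),\qquad r(R,Q)=\sup_j\|u_j\|_{H^1[0,1]} .$$

Then $r$ is symmetric and satisfies the triangle inequality, and $p^R_t-p^Q_t=\sum_ju_j(t)b_j$.

**Lemma 3.** Suppose $\|dQ/dW\|_{L^2(W)}\le M$ and $D=\mathrm{KL}(R\|Q)<\infty$. Then:

(i) $|\mathbb E_RF-\mathbb E_QF|\le C_M\|F\|_{\psi_2}\sqrt D$ for every $F$ with $\|F\|_{\psi_2}<\infty$;

(ii) $r(R,Q)^2\le C_MD$.

*Proof.* (i) Let $\epsilon=\|F\|_{\psi_2}>0$. Cauchy–Schwarz gives $\mathbb E_Qe^{F^2/(2\epsilon^2)}\le\sqrt2M$. Hence $F$ is sub-Gaussian under $Q$, and $\log\mathbb E_Qe^{s(F-\mathbb E_QF)}\le C_Ms^2\epsilon^2$ for all real $s$. By the Donsker–Varadhan inequality, $F$ is $R$-integrable and

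$$s(\mathbb E_RF-\mathbb E_QF)\le D+C_Ms^2\epsilon^2 .$$

Optimizing over $s$ proves (i).

(ii) Fix $j$ and a partition $0=s_0<\dots<s_q=1$. Let $\theta$ be a step function with value $\theta_l$ on $(s_{l-1},s_l]$, and set

$$F=\sum_l\theta_l\{a_j(X_{s_l})-a_j(X_{s_{l-1}})\}.$$

By (F1), under $W$ we have $F=\frac12F_1+\frac12F_2$, where each $F_i$ is the terminal value of a continuous martingale that starts at zero and has quadratic variation at most $\|\theta\|_2^2$. Cauchy–Schwarz gives $\mathbb E_We^{sF}\le e^{s^2\|\theta\|_2^2/2}$, so $\|F\|_{\psi_2}\le C\|\theta\|_2$.

Apply (i) with $\theta_l$ equal to the difference quotient of $u_j$ on the $l$th interval. This gives

$$\sum_l\frac{\{u_j(s_l)-u_j(s_{l-1})\}^2}{s_l-s_{l-1}}\le C_MD .$$

The partition is arbitrary, so F. Riesz's characterization of $H^1$ gives $\|u_j'\|_2^2\le C_MD$. Pinsker's inequality gives $\|u_j\|_\infty^2\le2D$. ∎

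Applying (ii) with $W$ as the second law, and using the triangle inequality, we find $C_1\ge1$ such that

$$r(R,Q)^2\le C_1\{\operatorname{Ent}(R)+\operatorname{Ent}(Q)\}\quad\text{for all }R,Q.\tag{5}$$

**Lemma 4.** The difference $q_t=p^R_t-p^Q_t$ satisfies

$$\sum_i\int_{I_i}\!\int\frac{(q_t-q_{t_i})^2}{k_-}\,d\nu\,dt\le\frac{C\,r(R,Q)^2}{m^2}.$$

*Proof.* By Cauchy–Schwarz,

$$(q_t-q_{t_i})^2\le\Big(\sum_j|b_j|\Big)\sum_j|b_j|\,\{u_j(t)-u_j(t_i)\}^2 .$$

For each $j$,

$$\sum_i\int_{I_i}\{u_j(t)-u_j(t_i)\}^2dt\le\sum_i|I_i|^2\int_{I_i}(u_j')^2\le\frac{c_0^2\,r(R,Q)^2}{m^2}.$$

Now use $\sum_j|b_j|\le CL$ and Assumption 1. ∎

### B.2 The basic inequality

We measure the fit at the sampling times by

$$T(R)=\sum_i|I_i|\int\frac{(p^R_{t_i}-p^*_{t_i})^2}{p^R_{t_i}+p^*_{t_i}}\,d\nu\ \ge\ \sum_i|I_i|\,d_H^2(p^R_{t_i},p^*_{t_i}).$$

**Lemma 5.** Fix $Q\in\mathcal S$ of finite entropy and $\mu\in(0,1]$. With probability at least $1-\delta$,

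$$\tfrac12T(\hat R)+\lambda\{\operatorname{Ent}(\hat R)-\operatorname{Ent}(Q)\}\le\mu\,r(\hat R,Q)^2+C\,\frac{\mu^{-1/2}+\log(1/\delta)}{n}.$$

*Proof.* **First step: reduction to a bounded empirical process.** Define

$$f_R(i,y)=m|I_i|\,\frac{p^R_{t_i}(y)-p^*_{t_i}(y)}{p^R_{t_i}(y)+p^*_{t_i}(y)},\qquad P_nf=\frac1n\sum_{i,l}f(i,Y_{il}),\qquad Pf=\mathbb EP_nf .$$

Then $|f_R|\le c_0$ and $Pf_R^2\le c_0T(R)$. Writing $p^*=\frac12(p^R+p^*)-\frac12(p^R-p^*)$ shows that $Pf_R=-T(R)/2$.

Compare the objective (2) at $\hat R$ and at $\bar R=(\hat R+Q)/2$. Convexity of the entropy and $\log x\le x-1$ give

$$\frac\lambda2\{\operatorname{Ent}(\hat R)-\operatorname{Ent}(Q)\}\le\sum_i\frac{|I_i|}N\sum_l\log\frac{p^{\hat R}_{t_i}}{p^{\bar R}_{t_i}}(Y_{il})\le P_nf_{\hat R}.$$

Therefore

$$T(\hat R)+\lambda\{\operatorname{Ent}(\hat R)-\operatorname{Ent}(Q)\}\le2(P_n-P)f_{\hat R}.\tag{6}$$

**Second step: local complexity.** Set

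$$\mathcal F_s=\{f_R:T(R)+\mu\,r(R,Q)^2\le s^2\},\qquad s_*^2=\frac1{n\sqrt\mu}.$$

This class contains $f_Q=0$. Let $\mathfrak R$ be the expected supremum over $\mathcal F_s$ of the absolute Rademacher average. We claim that $\mathfrak R\le Css_*$ for $s\ge s_*$.

For members of $\mathcal F_s$, every $u_j$ lies in the $H^1$ ball of radius $\varrho=s/\sqrt\mu$. For each $j$, use (F2) to partition this ball into sets of uniform diameter at most $\zeta/w_j$. The product partition has at most

$$\prod_j\exp(C\varrho w_j/\zeta)=\exp(C\varrho/\zeta)$$

cells. If $R,R'$ belong to one cell, (4) gives $|p^R_t-p^{R'}_t|\le C\zeta L$, and hence $|f_R-f_{R'}|\le C\zeta L/p^*_{t_i}$. In particular, all suprema can be taken over countable subclasses.

Let $Z^2=P_n(L/p^*)^2$, so that $\mathbb EZ^2\le\int L^2/k_-\,d\nu\le C$. The metric entropy of $\mathcal F_s$ in $L^2(P_n)$ at scale $\zeta$ is at most $C\varrho Z/\zeta$. With $\hat s^2=\sup_{\mathcal F_s}P_nf^2$, Dudley's bound and Hölder's inequality give

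$$\mathfrak R\le C\,\mathbb E\sqrt{\varrho Z\hat s/n}\le C\sqrt{\varrho/n}\,(\mathbb E\hat s^2)^{1/4}.$$

Symmetrization and contraction give $\mathbb E\hat s^2\le c_0s^2+C\mathfrak R$. Since $\varrho/n=ss_*^2$, we obtain

$$\mathfrak R\le Cs_*s^{1/2}(s^2+\mathfrak R)^{1/4}.$$

If $\mathfrak R\le s^2$, the claim follows directly. Otherwise $\mathfrak R\le Cs_*^{4/3}s^{2/3}\le Css_*$.

**Third step: peeling.** By symmetrization and (F3), for $s\ge s_*$ and $x>0$, with probability at least $1-e^{-x}$,

$$\sup_{\mathcal F_s}(P_n-P)f\le C\big(ss_*+s\sqrt{x/n}+x/n\big).$$

For $j\ge1$, apply this with $x_j=4^{j-1}\{\mu^{-1/2}+\log(1/\delta)\}$ and $s_j^2=C_2x_j/n$. If $C_2$ is large enough, the right side is at most $s_j^2/16$. Since $x_j\ge j+\log(1/\delta)$, all these bounds hold together with probability at least $1-\delta$.

Let $S^2=T(\hat R)+\mu\,r(\hat R,Q)^2$, which is finite by (5). For the smallest $j$ with $S\le s_j$, we have $s_j^2\le4S^2+s_1^2$. The right side of (6) is therefore at most $S^2/2+s_1^2/8$. ∎

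## C Proofs of the Upper Bounds in Section 5

The probability bounds are affine in $\log(1/\delta)$, so the statements in expectation follow by integrating the tail.

### C.1 Proof of Theorem 1

Apply Lemma 5 with $Q=R^*$ and $\mu=\lambda/(2C_1)$. Using (5) and rearranging, we get

$$T(\hat R)+\lambda\operatorname{Ent}(\hat R)\le3\lambda\operatorname{Ent}(R^*)+C\lambda e_n.\tag{7}$$

Next apply Lemma 4 and (5) with $Q=W$. The density $p^W_t$ does not depend on $t$, and $d_H^2(p^R_t,p^R_{t_i})\le\int(p^R_t-p^R_{t_i})^2/k_-\,d\nu$. Hence, for every $R$,

$$\sum_i\int_{I_i}d_H^2(p^R_t,p^R_{t_i})\,dt\le\frac{C\operatorname{Ent}(R)}{m^2}.$$

By the triangle inequality,

$$\mathcal E(p^{\hat R})\le3T(\hat R)+Cm^{-2}\{\operatorname{Ent}(\hat R)+\operatorname{Ent}(R^*)\}.$$

Substituting (7) completes the proof. ∎

### C.2 Proof of Theorem 2

For fixed $\delta$, we have $e_n\to0$. Thus $\mathcal E(p^{\hat R})\to0$ in probability by Theorem 1, and $\operatorname{Ent}(\hat R)$ is bounded in probability by (7). For $\gamma\in(0,1)$, Lemma 5 with $Q=R_0$ and $\mu=\gamma\lambda$ gives, with probability at least $1-\delta$,

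$$\operatorname{Ent}(\hat R)-\operatorname{Ent}(R_0)\le\gamma C_1\{\operatorname{Ent}(\hat R)+\operatorname{Ent}(R_0)\}+C\gamma^{-1/2}e_n .$$

Since $\gamma$ is arbitrary, the positive part of the left side tends to zero in probability.

It now suffices to show that $R^{(j)}\to R_0$ in total variation for every deterministic sequence with $\mathcal E(p^{R^{(j)}})\to0$ and $\limsup_j\operatorname{Ent}(R^{(j)})\le\operatorname{Ent}(R_0)$.

Such a sequence is relatively weakly compact. By Fatou's lemma and continuity in $t$, its limit points lie in $\mathcal S$. So do the limit points of $\bar R^{(j)}=(R^{(j)}+R_0)/2$. Lower semicontinuity then gives $\liminf_j\operatorname{Ent}(\bar R^{(j)})\ge\operatorname{Ent}(R_0)$. By the parallelogram identity of Csiszár (1975),

$$\mathrm{KL}(R^{(j)}\|\bar R^{(j)})+\mathrm{KL}(R_0\|\bar R^{(j)})=\operatorname{Ent}(R^{(j)})+\operatorname{Ent}(R_0)-2\operatorname{Ent}(\bar R^{(j)})\to0 .$$

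Pinsker's inequality finishes the proof. ∎

### C.3 Proofs of Theorem 3 and Corollary 1

Write $D=\mathrm{KL}(\hat R\|Q)$, $T=T(\hat R)$ and $q=p^{\hat R}-p^*$. The laws $\hat R$ and $Q$ have finite entropy, so $F$ is integrable under both by Lemma 3(i). Consequently $D<\infty$, and

$$\operatorname{Ent}(\hat R)-\operatorname{Ent}(Q)=D+\iint g\,q+(\mathbb E_{\hat R}F-\mathbb E_QF).\tag{8}$$

Lemma 3 bounds the last term in absolute value by $C_M\epsilon\sqrt D$. It also gives $r(\hat R,Q)^2\le C'_MD$ for some $C_M'\ge1$.

For the middle term, we have $p^{\hat R}+p^*\le2k_+$, so $\sum_i|I_i|\int q_{t_i}^2/k_+\,d\nu\le2T$. Together with Lemma 4, this gives

$$\Big|\iint g\,q\Big|\le\|g\|\Big(\iint\frac{q^2}{k_+}\Big)^{1/2}\le C_M\|g\|\Big(\sqrt T+\frac{\sqrt D}m\Big).$$

Insert these bounds and (8) into Lemma 5, with $\mu=\lambda/(2C_M')$. We obtain

$$\frac T2+\frac{\lambda D}2\le C_M\lambda\Big\{\|g\|\sqrt T+\Big(\epsilon+\frac{\|g\|}m\Big)\sqrt D+e_n\Big\}.$$

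By Young's inequality, the right side is at most

$$\frac T2+\frac{\lambda D}4+C_M\lambda\{\lambda\|g\|^2+\epsilon^2+m^{-2}\|g\|^2+e_n\}.$$

This proves Theorem 3. For Corollary 1, Lemma 2 allows us to take $Q=R_0=R^{g_0}$, $F=0$ and $M=e^{2\Lambda}$. ∎

### C.4 Proof of Corollary 2

Girsanov's formula gives

$$\log\frac{dR^*}{dW}=\log\rho_0(X_0)+\int_0^1\nabla\Psi\cdot dX-\frac12\int_0^1|\nabla\Psi|^2dt .$$

Since $\rho_0$ and $\nabla\Psi$ are bounded, $\|dR^*/dW\|_{L^2(W)}\le C$.

Let $S_K$ be the tensor-product de la Vallée Poussin operator in $x$. It commutes with derivatives, reproduces trigonometric polynomials of coordinatewise degree at most $K$, and returns polynomials of degree at most $2K$. It satisfies $\|S_Kf\|_\infty\le C\|f\|_\infty$ and $\|f-S_Kf\|_\infty\le CK^{-j}\|f\|_{C^j}$ for $j\le\beta$.

For $\eta\in(0,1/4]$, define

$$\Phi=\min\Big\{1,\frac t\eta,\frac{1-t}\eta\Big\}S_K\Psi,\qquad\ell=S_K\log\rho_0,$$

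$$V=-\Big(\partial_t+\frac12\Delta\Big)\Phi-\frac12S_K|\nabla\Psi|^2+\frac{\mathbf 1\{t\le\eta\}}\eta\,\ell .$$

Each $V_t$ has degree at most $2K$, and $\int_0^1\|V_t\|_\infty^2dt\le C/\eta$. Obtain $g(t,\cdot)$ by multiplying the Fourier coefficient of $V_t$ at frequency $\xi$ by $e^{\sigma^2|\xi|^2/2}$. Then

$$G_g=\int_0^1V(t,X_t)\,dt,\qquad\|g\|^2\le Ce^{4d\sigma^2K^2}/\eta .$$

As $\Phi$ vanishes at both endpoints, Itô's formula shows that $F=\log(dR^*/dW)-G_g$ equals

$$\int_0^1\nabla(\Psi-\Phi)\cdot dX-\frac12\int_0^1(1-S_K)|\nabla\Psi|^2dt+(\log\rho_0-\ell)(X_0)+\frac1\eta\int_0^\eta\{\ell(X_0)-\ell(X_t)\}dt .$$

Under $W$, the first term is a martingale with quadratic variation at most $C(K^{2-2\beta}+\eta)$. The next two terms are bounded by $CK^{1-\beta}$. Since $\ell$ has a bounded Lipschitz constant, the last term is bounded by a constant times the maximal Brownian displacement on $[0,\eta]$. Hence $\|F\|_{\psi_2}^2\le C(K^{2-2\beta}+\eta)$, and Theorem 3 gives

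$$\mathbb E\,\mathrm{KL}(\hat R\|R^*)\le C\Big\{K^{2-2\beta}+\eta+\frac{e^{4d\sigma^2K^2}}\eta(\lambda+m^{-2})+\frac1{n\lambda^{3/2}}\Big\}.$$

For (a), take $K=\max\{1,\lfloor(\log m/(20d\sigma^2))^{1/2}\rfloor\}$ and $\eta=K^{2-2\beta}/4$. The exponential is at most $Cm^{1/5}$, and $\lambda+m^{-2}\le2m^{-2/5}$. Thus the last two terms decay polynomially in $m$, and the first two give the stated rate.

For (b), take $K=2K_0$. The operator $S_K$ then reproduces $\Psi$, $|\nabla\Psi|^2$ and $\log\rho_0$, so the term $K^{2-2\beta}$ is absent. Choose $\eta=\min\{1/4,\,n^{-1/4}+m^{-1}\}$. ∎

## D Proof of Theorem 4

Fix a nonzero $\psi\in C_c^\infty(0,1)$. Below, $\alpha>0$ is a sufficiently small constant, and the constants $c,C$ in intermediate bounds do not depend on it.

### D.1 Proof of part (a)

The Laplace eigenfunctions, with Neumann conditions if there is a boundary, are smooth and form a basis of $L^2(\varpi)$. Since the channel is informative, there is a nonconstant eigenfunction $e$ for which $\varphi(y)=\int k(y\mid x)e(x)\varpi(dx)$ is not almost everywhere zero. Normalize $\|e\|_\infty=1$ and write $\frac12\Delta e=-\gamma e$ with $\gamma>0$.

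For $u\in C_c^\infty(0,1)$ with $|u|\le1/2$, let $Q^u$ be the (reflected) diffusion started from $\varpi$ with drift

$$b=\Big(\frac u2+\frac{u'}{2\gamma}\Big)\frac{\nabla e}{1+ue}.$$

The density $\rho=1+ue$ solves $\partial_t\rho=\frac12\Delta\rho-\operatorname{div}(\rho b)$ with zero boundary flux. It is therefore the marginal density of $Q^u$. Girsanov's formula gives $\operatorname{Ent}(Q^u)\le C\|u\|_{H^1}^2$.

The observed density is $p^u_t=p^W+u(t)\varphi$, and $|\varphi|\le p^W$. It follows that

$$\mathrm{KL}(p^u_t\|p^W)\le u(t)^2,\qquad d_H^2(p^u_t,p^v_t)\ge\frac{\{u(t)-v(t)\}^2}6\int\frac{\varphi^2}{p^W}\,d\nu.\tag{9}$$

*The term $m^{-2}$.* Divide $[0,1]$ into $2m$ equal cells. At least $m$ of them have no sampling time in their interior. Let $u(t)=\frac\alpha m\sum_l\psi(2mt-l+1)$, with the sum over these cells. Then $\operatorname{Ent}(Q^u)\le C\alpha^2\le E$, and the data have the same law under $Q^u$ and $W$. By (9), the two density flows are at squared distance at least $c\alpha^2m^{-2}$. The triangle inequality gives the bound.

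*The term $n^{-2/3}$.* Let $J=\max\{8,\lceil n^{1/3}\rceil\}$. For $z\in\{0,1\}^J$, put $u_z(t)=\frac\alpha J\sum_lz_l\psi(Jt-l+1)$. Again $\operatorname{Ent}(Q^{u_z})\le E$. By (9), the divergence of the data law from its value at $z=0$ is at most $Cn\alpha^2J^{-2}\le C\alpha^2J$. Vectors at Hamming distance at least $J/8$ give flows at squared distance at least $c\alpha^2J^{-2}$. Now apply (F4). ∎

### D.2 Proof of part (b)

We use the following consequence of Taylor's theorem:

$$\|e^G-1-G\|_{L^2(W)}\le C\|G\|_{\psi_2}^2\qquad\text{whenever }\|G\|_{\psi_2}\le1.\tag{10}$$

Since the channel is informative, there is a set $A$ for which $a(x)=\int_Ak(y\mid x)\nu(dy)$ is nonconstant. We have $a\in C^5$, because $\int L\,d\nu\le\int L^2/k_-\,d\nu<\infty$. Write $\tilde a=\frac12\Delta a$.

Let $J=\max\{J_0,\lceil n^{1/5}\rceil\}$ for a large constant $J_0$. For $z\in\{0,1\}^J$, put

$$v_z(t)=\frac\alpha{J^2}\sum_lz_l\psi(Jt-l+1),\qquad g_z(t,y)=v_z''(t)\mathbf 1_A(y).$$

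Then $\|g_z\|\le C\alpha\le\Lambda$. The variable $G_z=G_{g_z}=\int v_z''(t)a(X_t)\,dt$ has mean zero under $W$. Two applications of Itô's formula give

$$G_z=-\int v_z'\,\nabla a\cdot dX+\int v_z\nabla\tilde a\cdot dX+\frac12\int v_z\,\Delta\tilde a\,dt .$$

The first term has $\psi_2$ norm at most $C\alpha/J$, and the other two have norm at most $C\alpha/J^2$. By (10), $\log\mathbb E_We^{G_z}=O(\alpha^2/J^2)$. A second use of (10) gives, with remainders in $L^2(W)$,

$$\frac{dR^{g_z}}{dW}=1+G_z+O\Big(\frac\alpha{J^2}\Big),\qquad\sqrt{\frac{dR^{g_z}}{dW}}=1-\frac12\int v_z'\nabla a\cdot dX+O\Big(\frac\alpha{J^2}\Big).\tag{11}$$

*Separation.* If $z,z'$ are at Hamming distance at least $J/8$, then (11) and the Itô isometry give

$$d_H(R^{g_z},R^{g_{z'}})\ge\tfrac12\|v_z'-v_{z'}'\|_2\,\|\nabla a\|_{L^2(\varpi)}-C\alpha J^{-2}\ge c\alpha/J,$$

provided that $J_0$ is large enough.

*Information.* By reversibility, $\mathbb E_W[G_z\mid X_t=\cdot\,]=\int v_z''(s)\,e^{|s-t|\Delta/2}a\,ds$. On the eigenspace of $-\Delta/2$ with eigenvalue $\gamma$, this operator multiplies by

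$$\int v_z''(s)e^{-\gamma|s-t|}ds=\gamma^2\int v_z(s)e^{-\gamma|s-t|}ds-2\gamma v_z(t).$$

The absolute value of this number is at most $4\gamma\|v_z\|_\infty$. So the conditional expectation has $L^2(\varpi)$ norm at most $4\|v_z\|_\infty\|\tilde a\|_{L^2(\varpi)}\le C\alpha J^{-2}$.

Conditioning the first expansion in (11) on $X_t$ now gives $\chi^2(R^{g_z}_t\|\varpi)\le C\alpha^2J^{-4}$ for every $t$. By data processing, the divergence of the data law from its value at $z=0$ is at most $Cn\alpha^2J^{-4}\le C\alpha^2J$. Then (F4) gives a lower bound of order $J^{-2}\asymp n^{-2/5}$. ∎

### D.3 Proof of part (c)

Let $K=\max\{K_1,\lceil\sigma^{-1}\sqrt{\log n}\rceil\}$ for a large constant $K_1$, and put $\rho(x)=1+\alpha K^{-\beta}\cos(Kx_1)$. Let $Q$ be the diffusion (3) with $\rho_0=\rho$ and $\Psi=\frac12\log\rho$. It is stationary, and both $Q$ and $W$ belong to $\mathcal D_\beta(\Lambda)$.

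Under $Q$, the observed density with respect to $\varpi$ is $1+\alpha K^{-\beta}e^{-\sigma^2K^2/2}\cos(Ky_1)$. The divergence between the two data laws is therefore at most $ne^{-\sigma^2K^2}\le1$.

By Girsanov's formula, $G=\log dQ/dW$ differs from $\int\nabla\Psi\cdot dX$ by at most $C\alpha K^{-\beta}$, where we use $\beta\ge2$. This integral has $L^2(W)$ norm at least $c\alpha K^{1-\beta}$ and $\psi_2$ norm at most $C\alpha K^{1-\beta}$. Hence, by (10) and for $K_1$ large enough,

$$d_H(Q,W)=\|e^{G/2}-1\|_{L^2(W)}\ge c\alpha K^{1-\beta}.$$

The two-point bound in (F4) completes the proof. ∎

## E Auxiliary Results

We use symmetrization, contraction and Dudley's entropy bound for independent observations, which need not be identically distributed (Ledoux and Talagrand, 1991). We also use the following results.

**(F1) Forward–backward decomposition** (Lyons and Zheng, 1988). Under $W$, for smooth $a$ and $s\le t$,

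$$a(X_t)-a(X_s)=\tfrac12(\mathsf M_t-\mathsf M_s)-\tfrac12(\bar{\mathsf M}_{1-s}-\bar{\mathsf M}_{1-t}).$$

Here $\mathsf M$ and $\bar{\mathsf M}$ are continuous martingales for the forward and reversed filtrations. Their quadratic variations grow at rate at most $\|\nabla a\|_\infty^2$. The identity results from subtracting the Itô formulas for the process and its time reversal, in which the Laplacian and boundary terms cancel.

**(F2) Entropy of the Sobolev ball** (Birman and Solomjak, 1967). For every $\zeta>0$, the unit ball of $H^1[0,1]$ can be partitioned into at most $e^{C/\zeta}$ sets of diameter at most $\zeta$ in the uniform norm.

**(F3) Talagrand's inequality** (Klein and Rio, 2005, Theorem 1.1). Consider independent observations and a countable class with $|f|\le b$ and $Pf^2\le v$. With probability at least $1-e^{-x}$,

$$\sup_f(P_n-P)f\le2\,\mathbb E\sup_f(P_n-P)f+C\big(\sqrt{vx/n}+bx/n\big).$$

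**(F4) Testing bounds** (Tsybakov, 2009, Theorems 2.2 and 2.5 and Lemma 2.9). Consider hypotheses indexed by $z\in\{0,1\}^J$, $J\ge8$, whose data laws satisfy $\mathrm{KL}(\mathbb P_z\|\mathbb P_0)\le J/200$. Suppose their targets are at distance at least $s$ in some metric whenever the indices are at Hamming distance at least $J/8$. Then the minimax squared risk is at least $cs^2$. The same conclusion holds for two hypotheses at distance $s$ whose data laws have divergence at most one.
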